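# INTERPOLATING A SPARSE POLYNOMIAL, UP TO A SCALAR, FROM THE ORDER OF MAGNITUDE OF ITS VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that sparse interpolation needs no significant bits from the black box, provided that the polynomial may be queried at arbitrary complex points. Suppose that the black box reports only $|P(x)|$, and only to within a constant factor, with errors chosen by an adversary. A randomized algorithm still recovers a non-zero sparse integer polynomial $P$ exactly, up to a scalar. Its bit complexity is polynomial in the number of variables, the number of terms, and the logarithms of the degree and of the largest coefficient.

## 1. Introduction.

Mansour [Man95] studied sparse interpolation from a black box that returns only a limited number of significant bits of $P(x)$, and showed that logarithmically many bits suffice. We ask how many are necessary. In our model the black box returns none at all. On a complex input $x$ it returns a power of two $f$ with
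$$|P(x)|\le f\le K|P(x)|,$$
where $K\ge2$ is known. The exponent of the floating point number $|P(x)|$, without its mantissa, is such an answer. The algorithm never sees the argument of $P(x)$, and an adversary chooses among the valid answers.

The polynomial $P$ is non-zero and has $n$ variables and at most $t$ terms. Its degree in each variable is less than $d$, and its coefficients are integers of absolute value at most $L$. The algorithm is given these bounds.

We prove that $P$ can be recovered exactly, up to a scalar, by a randomized algorithm that uses $poly(n,t,\log d,\log L,K)$ bit operations (Theorem 6.1). In particular, if the coefficients have no common divisor then the output is $\pm P$. For complex coefficients of modulus between $1$ and $L$, the same algorithm finds the exponents exactly and the ratios of the coefficients to within $\epsilon$, in time that is also polynomial in $\log\frac1\epsilon$.

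The restrictions in this statement are necessary (Section 7). The answers do not determine the scalar. At least $\Omega(\min(K,L))$ queries are needed. Finally, an algorithm that queries only the unit circle and the real line can be defeated by relative errors of size $O(1/L)$. Thus, against adversarial errors, about $\log L$ significant bits are needed at roots of unity, while none are needed in the complex plane.

The polynomial $L+x^e+Lx^{d-1}$ shows the difficulty. Its middle term is hidden by the error everywhere except in tiny neighborhoods of the zeros. The zeros do carry exact information, since a relative error cannot move them. But there are exponentially many of them, and random ones need not be informative: almost all the zeros of $(1+x^{d/2})R(x)$, with $R$ of low degree, say nothing about $R$.

The classical algorithms [Zip79, BOT88] use exact values, and the recent fast algorithms over the integers [GGPR22, GGPR24] use exact modular values. The algorithm of [Man95] needs small absolute error, and hence at least $\log L$ significant bits. Floating point evaluations at roots of unity were studied in [GLL09]. The closest model to ours is that of Giesbrecht and Roche [GR11], whose black box returns the complex number $P(x)$ with relative error $\epsilon$. Their output $P'$ satisfies $\|P-P'\|_2\le2\epsilon\|P\|_2$, so the small terms may be lost. The error of sparse Fourier algorithms such as [HIKP12] is likewise proportional to the noise. Interpolation from exact moduli is treated in [BP17] for sparse signals and in [PS26] for dense polynomials. We know of no earlier polynomial time algorithm that finds all the terms from $o(\log L)$ significant bits, even when the argument of $P(x)$ is available to the same accuracy.

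Our algorithm maintains a linear space of functions $G$, of polynomial dimension, that contains a local approximation of $P$. It finds a small set of points on which the inequalities $|G|\le f$ force $G$ to be *divisible* by $P$, up to an exponentially small error. Such a set must approach the informative zeros, and we obtain it by repeatedly sampling around a barycentric spanner [AK08] of the current points. The analysis uses the length–area method and the Ahlfors–Shimizu form of Jensen's formula (see [Hay64]), in the spirit of Painlevé's theorem on removable sets. Once divisibility holds, a window function reveals one more bit of each exponent. This last step follows a pattern that is common in sparse Fourier algorithms [Man95, HIKP12].

*Remark:* The polynomial in our running time has a high degree, and we make no attempt to reduce it.

Section 2 gives the model and the known results that we use. Section 3 interpolates a univariate polynomial, assuming a procedure that chooses the query points, and Section 4 supplies that procedure. These two sections use exact arithmetic, which is removed in Section 5. Section 6 treats several variables, and Section 7 has the lower bounds.

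## 2. Preliminaries.

**The black box model:** A query is a vector $x$ of floating point complex numbers $(u+iv)2^e$, where the integers $u,v,e$ are written in binary. A *$K$-approximate black box* returns a number $f$ with $|P(x)|\le f\le K|P(x)|$. This number is either zero or a power of two, given by its exponent. The answers may depend on the previous queries. A black box with relative error at most $1/2$ yields a $6$-approximate one.

**Exponential sums:** We use two classical facts about a non-zero sum $F(z)=\sum_j a_je^{\lambda_jz}$ with at most $t$ terms and real *frequencies* $\lambda_j\in[0,N]$.

THEOREM 2.1. *(Turán–Nazarov inequality [Naz94]) There is an absolute constant $A$ such that for every real $x$, every interval $I$ and every $Y\subset I$ of positive measure,*
$$\sup_{y\in I}|F(x+iy)|\le\left(\frac{A|I|}{|Y|}\right)^{t-1}\sup_{y\in Y}|F(x+iy)|.$$

THEOREM 2.2. *([PS72, Part III, Problem 206.2]) $F$ has at most $t+Nh$ zeros in any horizontal strip of height $h$.*

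**Sampling:** Let $U$ be a complex vector space of entire functions, of dimension at most $M$, and let $F\in U$. The functions $|H|^2-\tau^2|F|^2$, for $H\in U$ and $\tau>0$, lie in a real space of dimension at most $M^2$. The sets on which they are non-negative therefore have VC dimension at most $M^2$ [Dud78]. The $\epsilon$-net theorem [BEHW89] gives the following.

THEOREM 2.3. *Fix a disc $\Delta$ and a distribution on $\mathbb C$. With probability at least $1-2^{-\ell}$, a sample of $O(\frac{M^2+\ell}{p}\log\frac2p)$ independent points meets every set of the form $\{z\in\Delta:|H(z)|\ge\tau|F(z)|\}$ that has probability more than $p$.*

**Spanners:** A *spanner* of a finite set of vectors in $\mathbb C^m$ is a subset of at most $m$ of them, such that every vector in the set is a combination of the subset with coefficients of modulus at most $2$. It can be found as in [AK08]. Start with a maximal independent subset, and exchange a vector whenever some coefficient exceeds $2$. Each exchange at least doubles the spanned volume, so on rational input this takes polynomial time.

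**Complex analysis:** We write $B(\xi,R)$ for the closed disc with center $\xi$ and radius $R$, and $dA$ for area. If $u$ is subharmonic and $u\le u(\xi)+b$ on $B(\xi,R)$, then Jensen's formula shows that the Laplacian of $u$ has mass $O(b)$ on $B(\xi,R/2)$. If $\Psi$ is smooth and has compact support, then the Cauchy–Pompeiu formula states that
$$\Psi(z)=-\frac1\pi\int\frac{\bar\partial\Psi(\zeta)}{\zeta-z}\,dA(\zeta).$$

## 3. Univariate polynomials.

Let $P(x)=\sum_ja_jx^{e_j}$ have at least one and at most $t$ terms, with $0\le e_j<d$ and $1\le|a_j|\le L$. The coefficients may be complex. Set
$$\ell=c_0\,t\,\lceil\log(2tdLK)\rceil,\qquad w=160\,t\ell,\qquad N=4wd,$$
where $c_0$ is a large absolute integer constant. The constants in $O(\cdot)$ never depend on $c_0$. We have $t\le\ell/c_0$ and $\log(\ell KLN^t)=O(\ell\,\frac{\log c_0}{c_0})$. Hence *each of the finitely many fixed polynomials in $\ell,K,L,N^t$ that appear below is at most $2^{\ell/100}$.* We use this without further comment.

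The algorithm runs in stages. Each stage has a scale $s$, which is a power of two. The first scale is $2^{-\lceil\log d\rceil}$, the scale doubles from one stage to the next, and the last scale satisfies $2w<s\le4w$. At scale $s$ let
$$F(z)=P(e^{sz})=\sum_ja_je^{\lambda_jz},\qquad\lambda_j=se_j,\qquad W(z)=\max_j|e^{\lambda_jz}|.$$
The frequencies lie in $[0,N]$ and are at least $1/N$ apart. Also $|F|\le tLW$, and $W=1$ on the imaginary axis. We write $f(z)$ for the answer of the black box at $e^{sz}$.

LEMMA 3.1. *For every $z$ there is $y\in[0,\frac1{10N}]$ with $|F(z+iy)|\ge N^{-3t}W(z)$.*

*Proof.* Let $\delta=1/(10tN)$, and let $\mathcal T$ be translation by $i\delta$. For any $j$, the operator $\prod_{k\ne j}(\mathcal T-e^{i\lambda_k\delta})$ maps $F$ to
$$a_je^{\lambda_jz}\prod_{k\ne j}(e^{i\lambda_j\delta}-e^{i\lambda_k\delta}).$$
Each factor of the product has modulus at least $\delta/(2N)$. The moduli of the coefficients of the operator sum to at most $2^{t-1}$. So for some $0\le h<t$ we have $|F(z+ih\delta)|\ge(40tN^2)^{-t}|e^{\lambda_jz}|$. Choose $j$ to attain $W(z)$, and use $N\ge40t$. □

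### 3.1. The main procedure.

A set of integers $\Lambda$ is *$r$-accurate* if every frequency is within distance $r$ of $\Lambda$, and every element of $\Lambda$ is within distance $r$ of a frequency. Each stage receives a $w$-accurate set $\Lambda$. In the first stage $\Lambda=\{0\}$.

The set $\Lambda$ defines the functions
$$G_c(z)=\sum_{\mu\in\Lambda}\ \sum_{h=0}^{2\ell^4}c_{\mu,h}\,z^he^{\mu z},\qquad c\in\mathbb C^m,$$
where $m\le t(2w+1)(2\ell^4+1)\le\ell^8$. One of them is very close to $F$. For each $j$ choose $\mu_j\in\Lambda$ within $w$ of $\lambda_j$, write $e^{\lambda_jz}=e^{\mu_jz}e^{(\lambda_j-\mu_j)z}$, and replace the second factor by its Taylor polynomial of degree $\ell^4$. The resulting function $\tilde F=G_{\tilde c}$ satisfies
$$\|\tilde c\|\le tLe^w\le2^{\ell^2},\qquad|\tilde F(z)-F(z)|\le tLe^w2^{-\ell^4}W(z)\le2^{-\ell^4/2}W(z)\quad(|z|\le1).\tag{1}$$
Here $\|\cdot\|$ is the Euclidean norm.

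We call a set $S\subset B(0,1)$ of queried points *good* if it has the following two properties.

(a) $|S|\le(\ell K)^{60}$, and $|F|\ge2^{-\ell^3}W$ on $S$.

(b) Whenever $\|c\|\le2^{\ell^2}$ and $|G_c|\le f$ on $S$, there is a polynomial $q$ with $|q|\le2^{\ell/100}$ on $B(0,\frac12)$ and
$$|G_c(iy)-q(iy)F(iy)|\le2^{-0.9\ell}\qquad\text{for }-\tfrac14\le y\le\tfrac14.$$

Property (b) is the divisibility mentioned in the introduction. For now we assume a procedure $POINTS(s,\Lambda)$ that returns a good set $S$. Given $S$, define the ellipsoid
$$E=\{c:c^*Qc\le1\},\qquad c^*Qc=\sum_{z\in S}\frac{|G_c(z)|^2}{f(z)^2}+4^{-\ell^2}\|c\|^2.$$
Property (b) applies to every $c\in E$. By (a) and (1) we have $\tilde c^*Q\tilde c\le4|S|+1$, so
$$2^{-\ell/100}\,\tilde c\in E.\tag{2}$$

Let $\phi(y)=(1-16y^2)^\ell$. For an integer $\nu$ define
$$\Phi_\nu(G)=\int_{-1/4}^{1/4}G(iy)\phi(y)e^{-i\nu y}\,dy,\qquad SCORE(\nu)=\max_{c\in E}|\Phi_\nu(G_c)|.$$
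If $b$ is the row vector of the linear form $c\mapsto\Phi_\nu(G_c)$, then $SCORE(\nu)^2=bQ^{-1}b^*$, and the maximum is attained at a multiple of $Q^{-1}b^*$.

A stage consists of three steps.

1. Call $POINTS(s,\Lambda)$ and form $E$.
2. Let $\Sigma$ be the set of integers $\nu$ within distance $2w$ of $\Lambda$ for which $SCORE(\nu)\ge2^{-\ell/2}$.
3. If $s\le2w$, start the next stage with scale $2s$ and the set $\{2\nu:\nu\in\Sigma\}$.

### 3.2. Testing for a frequency.

We first show that $\Phi_\nu$ ignores distant frequencies, even after they are multiplied by $q$.

LEMMA 3.2. *Let $q$ be a polynomial with $|q|\le b$ on $B(0,\frac12)$, and let $\lambda$ be real with $|\lambda-\nu|\ge40\ell$. Then*
$$|\Phi_\nu(qe^{\lambda z})|\le b\left(\frac{20\ell}{|\lambda-\nu|}\right)^\ell\le b\,2^{-\ell}.$$

*Proof.* For complex $|y|\le\frac12$ we have $|q(iy)\phi(y)|\le b5^\ell$. By Cauchy's estimate, the $\ell$-th derivative of this function on $[-\frac14,\frac14]$ is at most $b\,\ell!\,20^\ell$. Now integrate by parts $\ell$ times. There are no boundary terms, since $\phi$ vanishes to order $\ell$ at $\pm\frac14$. □

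Consequently, if $c\in E$ and $q$ is the polynomial given by (b), then
$$\Big|\Phi_\nu(G_c)-\sum_{j:\,|\lambda_j-\nu|<40\ell}a_j\Phi_\nu(qe^{\lambda_jz})\Big|\le2^{-0.8\ell}.\tag{3}$$

LEMMA 3.3. *If $\nu$ is at distance at least $40\ell$ from all the frequencies, then $SCORE(\nu)\le2^{-0.8\ell}$. For every $j$ there is an integer $\nu$ with $|\nu-\lambda_j|\le w/2$ and $SCORE(\nu)\ge2^{-0.1\ell}$.*

*Proof.* The first statement is (3) with an empty sum.

For the second, take the maximal run of consecutive frequencies that contains $\lambda_j$ and has gaps of at most $80\ell$. Let $F_1$ be the corresponding part of $F$. Call an integer *near* if it is within $40\ell$ of a frequency of the run. There are at most $t(80\ell+1)$ near integers. Each is within $80t\ell=w/2$ of $\lambda_j$, and is more than $40\ell$ away from the frequencies outside the run.

We have $\phi(y)\ge\frac12$ for $|y|\le\frac1{10N}$. So Lemma 3.1, applied to $F_1$, gives a point at which $|F_1(iy)\phi(y)|\ge N^{-3t}/2$. Extend $F_1(iy)\phi(y)$ by zero from $[-\frac14,\frac14]$ to $[-\pi,\pi]$. Its Fourier coefficients are $\Phi_\nu(F_1)/2\pi$, and hence
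$$\sum_{\nu\in\mathbb Z}|\Phi_\nu(F_1)|\ge N^{-3t}.$$
By the first inequality of Lemma 3.2, the integers that are not near contribute $O(tL2^{-\ell})$ in total. So some near $\nu$ has $|\Phi_\nu(F_1)|\ge2^{-\ell/100}$. For this $\nu$, Lemma 3.2 and (1) give $|\Phi_\nu(\tilde F-F_1)|\le2^{-0.9\ell}$. The bound on the score follows from (2). □

CLAIM 3.4. *If every call to $POINTS$ returns a good set, then in every stage $\Lambda$ is $w$-accurate and $\Sigma$ is $(w/2)$-accurate.*

*Proof.* If $\Lambda$ is $w$-accurate, then step 2 examines every integer within $w/2$ of a frequency. By Lemma 3.3, $\Sigma$ is $(w/2)$-accurate. Step 3 doubles both $\Sigma$ and the frequencies, so the claim follows by induction. □

### 3.3. Recovering the polynomial.

In the last stage $s>2w$. Rounding the numbers $\nu/s$, for $\nu\in\Sigma$, therefore gives exactly the set of exponents of $P$. The frequencies $\lambda_j$ are now known integers, more than $40\ell$ apart. The ellipsoid of the last stage also gives the coefficients.

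LEMMA 3.5. *In the last stage, let $c\in E$ satisfy $|\Phi_{\lambda_1}(G_c)|\ge SCORE(\lambda_1)/4$. Then for every $j$,*
$$\left|\frac{\Phi_{\lambda_j}(G_c)}{\Phi_{\lambda_1}(G_c)}-\frac{a_j}{a_1}\right|\le2^{-0.6\ell}.$$

*Proof.* By (3), $|\Phi_{\lambda_j}(G_c)-a_j\gamma|\le2^{-0.8\ell}$, where $\gamma=\Phi_0(q)$ does not depend on $j$. Hence
$$|a_1\Phi_{\lambda_j}(G_c)-a_j\Phi_{\lambda_1}(G_c)|\le2L\,2^{-0.8\ell}.$$
Since $\Phi_0(1)\ge\frac1{10N}$, Lemma 3.2 and (1) give $|\Phi_{\lambda_1}(\tilde F)|\ge\frac1{20N}$. By (2), $|\Phi_{\lambda_1}(G_c)|\ge2^{-0.1\ell}$. Divide the displayed inequality by $|a_1\Phi_{\lambda_1}(G_c)|$. □

If the coefficients are integers, then $a_j/a_1$ has denominator at most $L$, and the error is far below $1/(2L^2)$. Continued fractions recover each ratio exactly. Clearing denominators gives the primitive part of $P$, up to sign.

## 4. Choosing the query points.

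In this section we implement $POINTS$, for a fixed scale $s$ and a $w$-accurate set $\Lambda$. The procedure makes $\ell$ rounds of sampling. We show that if $G_c/F$ is within $\tau$ of a polynomial on the points of one round, then it is within $\tau/2$ of a polynomial on the points of the *previous* round. A constant bound in the last round thus becomes an exponentially small bound in the first.

### 4.1. The sampling procedure.

For $0\le k\le\ell$ let
$$R_k=\frac12+\frac k{2\ell},\qquad\Delta_k=B(0,R_k),\qquad r_k=2^{-(k+1)\ell}.$$
Set $p=(\ell K)^{-30}$ and $T=\lceil(\ell K)^{50}\rceil$.

For a point $z_0$, define a distribution $\mathcal D_k(z_0)$ as follows. Choose $\alpha$ and $\beta$ independently and uniformly among the $J=O(\ell^2)$ powers of two in $[r_k/4,4]$. Choose $x_0$ to be $0$ or $\operatorname{Re}z_0$ with equal probability. Output a uniform point $\zeta$ of the rectangle
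$$|\operatorname{Re}\zeta-x_0|\le\alpha,\qquad|\operatorname{Im}\zeta-\operatorname{Im}z_0|\le\beta.$$
This distribution examines every scale around $z_0$, and also every scale around the imaginary axis, where the zeros of $F$ may be dense.

For a queried point $z$, let $v(z)\in\mathbb C^m$ have the entries $z^he^{\mu z}/f(z)$. Thus $v(z)\cdot c=G_c(z)/f(z)$. The procedure $POINTS$ is the following.

1. Let $S_0$ be a batch of $T$ uniform points of the segment $[-i/2,i/2]$, and query them.
2. For $k=0,\dots,\ell-1$, find $C_k\subset S_k$ whose vectors form a spanner of $\{v(z):z\in S_k\}$. For each $z_0\in C_k$ draw a batch of $T$ points from $\mathcal D_k(z_0)$. Let $S_{k+1}$ consist of the drawn points that lie in $\Delta_{k+1}$, and query them.
3. Return $S_\ell$.

At most $T+\ell mT\le(\ell K)^{60}$ points are drawn.

Let $U$ be the span of the functions $G_c$ and of the functions $z^he^{\lambda_jz}$ with $h\le\ell^3$. It is invariant under translations, and its dimension is at most $M=2\ell^8$.

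LEMMA 4.1. *With probability at least $1-2^{-\ell/4}$ the following hold for all $k$.*

*(i) Every $z\in S_k$ satisfies $|F(z)|\ge2^{-\ell^3}W(z)$, and $F$ has no zero in $B(z,r_k)$.*

*(ii) If $H\in U$ and $|H|<\tau|F|$ on $S_k$, then the set $\{z\in\Delta_k:|H(z)|\ge\tau|F(z)|\}$ has probability at most $p$ under the distribution of each batch drawn for $S_k$.*

*Proof.* Condition on everything that precedes a batch, including the answers of the black box. By Theorem 2.3, (ii) fails for this batch with probability at most $2^{-\ell}$.

Consider one point $z$ of the batch, and condition also on $\beta$ and on $x=\operatorname{Re}z$. Then $\operatorname{Im}z$ is uniform in an interval $I_0$ with $2^\ell r_k/2\le|I_0|\le8$. Let $Y$ be the set of $y\in I_0$ for which $|F(x+iy)|<2^{-\ell^3}W(x)$. Suppose that $|Y|\ge2^{-\ell}|I_0|$, so that $|Y|\ge r_k/2$. Apply Lemma 3.1 and Theorem 2.1 on an interval of length $8$ that contains $I_0$. They give
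$$N^{-3t}\le(16A/r_k)^t\,2^{-\ell^3}\le2^{2t\ell^2-\ell^3},$$
which is false. So $\operatorname{Im}z\in Y$ has probability at most $2^{-\ell}$.

By Theorem 2.2, at most $t+2N|I_0|$ zeros of $F$ have imaginary part within $r_k$ of $I_0$. The probability that $z$ is within $r_k$ of one of them is at most $2r_k(t+2N|I_0|)/|I_0|\le2^{-\ell/2}$. A union bound over the batches and the points completes the proof. □

From now on we assume that (i) and (ii) hold. The rest of the argument is deterministic.

### 4.2. An area estimate.

In this subsection and the next we fix a vector $c$ with $\|c\|\le2^{\ell^2}$, a polynomial $q$ of degree at most $\ell^3$ with $|q|\le2^\ell$ on $\Delta_0$, and a number $\tau\in[2^{-\ell},2^\ell]$. We write
$$H=G_c-qF\in U,\qquad g=H/F.$$
The meromorphic function $g$ may have exponentially many poles. The next lemma shows that it is nevertheless simple on a disc that is small compared with its distance from the imaginary axis.

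LEMMA 4.2. *Let $|\xi|\le1$ and $\rho=|\operatorname{Re}\xi|+1/N$. Then*
$$\int_{B(\xi,\rho/10)\cap\{|g|\le3\tau\}}|g'|^2\,dA=O(\ell^4\tau^2).$$

*Proof.* Let $\lambda$ be the largest frequency if $\operatorname{Re}\xi\ge0$, and the smallest one otherwise. The disc $B(\xi,\rho)$ crosses the imaginary axis by at most $1/N$, so on this disc
$$\lambda\operatorname{Re}z\le\ln W(z)\le\lambda\operatorname{Re}z+1.$$
Consider the subharmonic function
$$u(z)=\tfrac12\ln\left(|F(z)|^2+|H(z)|^2/\tau^2\right)-\lambda\operatorname{Re}z.$$
The disc lies in $B(0,3)$. There we have $|q|\le2^{O(\ell^3)}$ by Cauchy's estimate for the coefficients of $q$, and $|e^{\mu z}|\le e^{3w}W(z)$ for $\mu\in\Lambda$. Hence $|H|\le2^{O(\ell^4)}W$, and $u\le O(\ell^4)$ on $B(\xi,\rho)$.

By Lemma 3.1 there is a point $\xi'$ within $\rho/10$ of $\xi$ with $u(\xi')\ge-\ell$. Jensen's formula on $B(\xi',0.9\rho)$ shows that the Laplacian of $u$ has mass $O(\ell^4)$ on $B(\xi,\rho/10)$. Away from the zeros of $F$, this Laplacian equals
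$$\frac{2\tau^2|g'|^2}{(\tau^2+|g|^2)^2},$$
which is at least $|g'|^2/(50\tau^2)$ wherever $|g|\le3\tau$. □

### 4.3. A single round.

Fix $k<\ell$, and assume throughout this subsection that $|g|<\tau$ on $S_{k+1}$.

LEMMA 4.3. *For every $z_0\in C_k$ we have $|g(z_0)|\le2\tau$ and*
$$\int_{\Delta_{k+1}\cap\{2\tau<|g|<3\tau\}}\frac{|g'(\zeta)|}{|\zeta-z_0|}\,dA=O(\tau\ell^6\sqrt p).$$

*Proof.* Write $r=r_k$, and define the local scale
$$\sigma(\zeta)=\min\{\,|\zeta-z_0|,\ |\operatorname{Re}\zeta|+1/N\,\}.$$
Suppose that $r/4\le|\zeta-z_0|\le4$. Since $r\le1/N$, also $r/4\le\sigma(\zeta)\le4$. Take the least admissible values $\alpha\ge\sigma(\zeta)$ and $\beta\ge|\zeta-z_0|$. For one of the two choices of $x_0$, the resulting rectangle contains $\zeta$. So the density of $\mathcal D_k(z_0)$ at $\zeta$ is at least $1/(32J^2\sigma(\zeta)|\zeta-z_0|)$. Thus every measurable subset $X$ of this annulus satisfies
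$$\int_X\frac{dA}{\sigma(\zeta)|\zeta-z_0|}\le O(\ell^4)\cdot Prob_{\mathcal D_k(z_0)}[X].\tag{4}$$
Let $\Omega=\{\zeta\in\Delta_{k+1}:|\zeta-z_0|\ge r/2\}$, and from now on let $X=\{\zeta\in\Omega:|g(\zeta)|\ge\tau\}$. By (ii) and (4),
$$\int_X\frac{dA}{\sigma(\zeta)|\zeta-z_0|}=O(\ell^4p).\tag{5}$$

Choose a maximal family of disjoint discs $B_a=B(\xi_a,\sigma(\xi_a)/100)$ with centers in $\Omega$. Since $\sigma$ is $1$-Lipschitz, the discs $B(\xi_a,\sigma(\xi_a)/10)$ cover $\Omega$. On each of them, $\sigma(\zeta)$ and $|\zeta-z_0|$ vary by a bounded factor. Lemma 4.2 therefore gives
$$\int_{\Omega\cap\{|g|\le3\tau\}}\frac{|g'|^2\sigma}{|\zeta-z_0|}\,dA\le O(\ell^4\tau^2)\sum_a\frac{\sigma(\xi_a)}{|\xi_a-z_0|}\le O(\ell^4\tau^2)\int_{\bigcup B_a}\frac{dA}{\sigma|\zeta-z_0|}.$$
By (4) this is $O(\ell^8\tau^2)$. Together with (5), the Cauchy–Schwarz inequality yields
$$\int_{X\cap\{|g|\le3\tau\}}\frac{|g'|}{|\zeta-z_0|}\,dA=O(\tau\ell^6\sqrt p).\tag{6}$$

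Both statements of the lemma now follow if $|g|\le2\tau$ on $B(z_0,r/2)$. Suppose that this fails. By (i), $g$ is analytic on $B(z_0,r)$, and this disc lies in $\Delta_{k+1}$. By the maximum principle, every circle around $z_0$ of radius $\rho\in[r/2,r]$ has a point where $|g|>2\tau$. So either the circle is contained in $X$, or it has an arc along which $|g|$ passes from $\tau$ to $2\tau$ while staying between these values. In both cases
$$\int_{|\zeta-z_0|=\rho}\left(\frac{\mathbf 1_X}{\rho}+\frac{|g'|}{\tau}\,\mathbf 1_{X\cap\{|g|\le3\tau\}}\right)|d\zeta|\ge1.$$
Divide by $\rho$ and integrate over $\rho\in[r/2,r]$. Since $\sigma\le|\zeta-z_0|$, the bounds (5) and (6) give $\ln2\le O(\ell^4p+\ell^6\sqrt p)$. This contradicts the choice of $p$. □

The next lemma is the step that gains one bit.

LEMMA 4.4. *There is a polynomial $q_1$ of degree at most $\ell^3$ such that $|q_1|=O(\ell\tau)$ on $\Delta_k$ and $|g-q_1|<\tau/2$ on $S_k$.*

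*Proof.* We first truncate $g$. Fix a smooth function $\theta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. Let $\hat g=g\cdot\theta(|g|/\tau)$, with $\hat g=0$ at the poles of $g$. Then $\hat g$ is smooth and $|\hat g|\le3\tau$. Moreover, $|\bar\partial\hat g|=O(|g'|)$ where $2\tau<|g|<3\tau$, and $\bar\partial\hat g=0$ elsewhere.

Let $\chi:\mathbb C\to[0,1]$ be smooth, equal to $1$ on $B(0,R_k+\frac1{4\ell})$, supported in $\Delta_{k+1}$, and with gradient $O(\ell)$. Define
$$\psi(z)=-\frac1\pi\int\frac{\hat g(\zeta)\,\bar\partial\chi(\zeta)}{\zeta-z}\,dA(\zeta).$$
This function is analytic for $|z|<R_k+\frac1{4\ell}$, and it is bounded there by $O(\ell\tau)$. Let $q_1$ be its Taylor polynomial of degree $\ell^3$ at the origin. On $\Delta_k$,
$$|\psi-q_1|\le O(\ell^2\tau)\left(1+\tfrac1{4\ell}\right)^{-\ell^3}\le2^{-\ell}\tau,$$
and in particular $|q_1|=O(\ell\tau)$.

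Let $z_0\in C_k$. By Lemma 4.3, $g(z_0)=\chi(z_0)\hat g(z_0)$. The Cauchy–Pompeiu formula for $\chi\hat g$, and Lemma 4.3 again, give
$$|g(z_0)-\psi(z_0)|=\frac1\pi\left|\int\frac{\chi\,\bar\partial\hat g}{\zeta-z_0}\,dA\right|=O(\tau\ell^6\sqrt p).$$
Let $\kappa=1/(16K\ell^8)$. By the choice of $p$, we conclude that $|g-q_1|\le\kappa\tau$ on $C_k$.

We now use the spanner to pass from $C_k$ to $S_k$. Since $\ell^3+\ell^4\le2\ell^4$, the function $G_c-(q+q_1)\tilde F$ equals $G_{c'}$ for a vector $c'$ of norm $2^{O(\ell^3)}$. By (1) and (i), on $S_k$ we have
$$\left|\frac{G_{c'}}F-(g-q_1)\right|=|q+q_1|\,\frac{|F-\tilde F|}{|F|}\le2^{O(\ell^3)-\ell^4/2}\le\kappa\tau.$$
As $f\ge|F|$, it follows that $|v(z)\cdot c'|\le2\kappa\tau$ for $z\in C_k$. By the spanner property, $|v(z)\cdot c'|\le4m\kappa\tau$ for all $z\in S_k$. As $f\le K|F|$, on $S_k$ we get
$$|g-q_1|\le4mK\kappa\tau+\kappa\tau\le\tfrac5{16}\tau.\qquad\square$$

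### 4.4. Combining the rounds.

THEOREM 4.5. *If $\Lambda$ is $w$-accurate, then $POINTS(s,\Lambda)$ returns a good set with probability at least $1-2^{-\ell/4}$.*

*Proof.* Assume the conclusions of Lemma 4.1. Property (a) is immediate. For (b), let $\|c\|\le2^{\ell^2}$ and $|G_c|\le f$ on $S_\ell$. Then $|G_c/F|<2K$ on $S_\ell$.

Start with $q=0$ and $\tau=2K$, and apply Lemma 4.4 for $k=\ell-1,\dots,0$. After each application replace $q$ by $q+q_1$ and $\tau$ by $\tau/2$. Throughout, $q$ has degree at most $\ell^3$ and $|q|=O(\ell K)\le2^{\ell/100}$ on $\Delta_0$, so the lemma keeps applying. At the end, $H=G_c-qF$ satisfies $|H|<2K2^{-\ell}|F|$ on $S_0$. By (ii),
$$|H(iy)|\le\eta:=2KtL\,2^{-\ell}$$
for all $y\in[-\frac12,\frac12]$ outside a set of measure at most $p$.

We remove the exceptional set by translation invariance, using an idea from [BE06]. Let $\delta=1/(4\ell^3)$, and take an orthonormal basis of $U$ in $L_2$ of the segment $[0,i\delta]$. The sum of the squared moduli of the basis functions has integral at most $M$, so it is at most $M/\delta$ at some point. Apply the Cauchy–Schwarz inequality at this point to the translates of $H$. We find that every real $y$ lies in an interval $I_y$ of length $\delta$ with
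$$|H(iy)|^2\le\frac M\delta\int_{I_y}|H(iy')|^2\,dy'.$$
Let $\Gamma(y)=\max_{|y'|\le y}|H(iy')|^2$. For $0\le y\le\frac12-\delta$ we obtain
$$\Gamma(y)\le M\eta^2+\frac{Mp}\delta\,\Gamma(y+\delta)\le M\eta^2+\tfrac12\Gamma(y+\delta).$$
Iterating $\ell^3$ times gives $\Gamma(\frac14)\le2M\eta^2+2^{-\ell^3}\Gamma(\frac12)$. The bounds on $c$ and $q$ give $\Gamma(\frac12)\le2^{O(\ell^2)}$. Hence $|H(iy)|\le2^{-0.9\ell}$ for $|y|\le\frac14$. □

## 5. Finite precision.

We now replace the exact arithmetic. Run the algorithm with $3K$ in place of $K$, and draw only the first $\ell^6$ bits of each uniform random number. In the analysis, imagine that the remaining bits are drawn as well. This defines *ideal* points, which have exactly the distributions of Section 4 and lie within $O(\ell2^{-\ell^6})$ of the computed ones. We apply the preceding sections to the ideal points.

**The queries.** The distributions $\mathcal D_k(z_0)$ have density at most $2^{O(\ell^2)}$. So, except with total probability $2^{-\ell}$, no ideal point is close enough to the boundary of $\Delta_{k+1}$ for the rounding to affect its membership.

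We round each query $e^{sz}$ to a floating point number with relative error $2^{-\ell^6}$. Compared with the ideal query, each term of $P$ changes by a relative amount of at most $2^{-\ell^5}$. By Lemma 4.1(i), the value of $P$ changes by at most $|F(z)|/2$. Twice the answer of the black box is therefore a valid $3K$-approximate answer at the ideal point, and we use it as $f(z)$.

**The spanners.** By Lemma 4.1(i), the entries of $v(z)$ have modulus at most $2^{O(\ell^3)}$. We compute them in the form $z^h\exp(\mu z-\ln f(z))$, with absolute error $2^{-\ell^5}$. This takes polynomial time, although $e^{\mu z}$ and $f(z)$ may be very large. We then find an exact spanner of the rounded vectors. In Lemma 4.4 the spanner is applied to a vector of norm $2^{O(\ell^3)}$. The additional error is thus $2^{O(\ell^3)-\ell^5}$, which is less than the gap between $5\tau/16$ and $\tau/2$.

**The scores.** Each number $\Phi_\nu(z^he^{\mu z})$ is the integral of a polynomial times $e^{i(\mu-\nu)y}$, where $\mu-\nu$ is an integer. It has a closed form, and can be computed to within $2^{-\ell^5}$ in polynomial time. The eigenvalues of $Q$ lie between $4^{-\ell^2}$ and $2^{O(\ell^3)}$. Rational linear algebra on the rounded data therefore gives each score to within $2^{-\ell^4}$, which is well inside the gap in Lemma 3.3. Half of the computed maximizer for $\lambda_1$ satisfies the hypothesis of Lemma 3.5, and the ratios $a_j/a_1$ are obtained to within $2^{-\ell/2}$.

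The algorithm stops with failure if it meets a zero answer, an empty set, or a violation of the size bounds on $\Lambda$ or $v(z)$. Its running time is then always $poly(\ell,K)$. There are at most $\ell$ stages, so the total failure probability is at most $2^{-\ell/5}$. We have proved the following theorem.

THEOREM 5.1. *Let $P\ne0$ be a univariate polynomial of degree less than $d$ with at most $t$ terms, whose non-zero coefficients have modulus between $1$ and $L$. Given a $K$-approximate black box, the algorithm uses $poly(t,\log d,\log L,K)$ bit operations. With probability at least $1-2^{-\ell/5}$ it finds all the exponents of $P$, and all the ratios $a_j/a_1$ to within $2^{-\ell/2}$.*

## 6. Multivariate polynomials.

Since the running time is polynomial in $\log d$, Kronecker substitution suffices. Assume $d\ge2$. The polynomial $P(x,x^d,\dots,x^{d^{n-1}})$ has degree less than $d^n$ and the same coefficients as $P$. The digits of its exponents in base $d$ are the exponent vectors of $P$.

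We apply Theorem 5.1 to this polynomial, with $d^n$ in place of $d$. A query at $e^{sz}$ becomes a query of $P$ at the point with coordinates $x_j=\exp(d^{j-1}sz)$. The floating point exponents of these coordinates have polynomially many bits. If each coordinate is rounded with relative error $2^{-\ell^6}$, then each term still changes by a relative amount of at most $2^{-\ell^5}$, as Section 5 requires.

Replacing $L$ by $\max(L,1/\epsilon)$ makes both the error and the failure probability at most $\epsilon$. For integer coefficients we finish with continued fractions, as in Section 3.3. This gives our main result.

THEOREM 6.1. *Let $P\ne0$ be a polynomial in $n$ variables with at most $t$ terms and degree less than $d$ in each variable, whose non-zero coefficients have modulus between $1$ and $L$. There is a randomized algorithm that is given these bounds, $K$, $\epsilon$, and a $K$-approximate black box for $P$ on complex inputs, and that uses*
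$$poly\left(n,t,\log d,\log L,K,\log\tfrac1\epsilon\right)$$
*bit operations. With probability at least $1-\epsilon$ it finds the monomials of $P$ exactly, and the ratios of all the coefficients to one of them to within $\epsilon$. If the coefficients are integers, it finds the primitive part of $P$ exactly, up to sign.*

## 7. Lower bounds.

The scalar cannot be recovered, since $P$ and $bP$ admit identical answers whenever $1\le|b|\le K/2$. The next two claims account for the complex queries and for the dependence on $K$.

CLAIM 7.1. *Let $M\ge2$ and $L=2M$. There are two non-proportional integer trinomials, with coefficients bounded by $L$, that cannot be distinguished on the unit circle and the real line by a black box with adversarial relative error $1/(M-1)$. This holds even if the black box returns complex values.*

*Proof.* Take $M(1+2x^4)\pm x^2$. If $|x|=1$ or $x$ is real, then $|x^2|\le|1+2x^4|$. So $M(1+2x^4)$ is a valid answer for both polynomials. □

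CLAIM 7.2. *Let $K\ge12$. An algorithm that recovers $P$ up to a scalar, with probability at least $2/3$, from every $K$-approximate black box makes $\Omega(\min(K,L))$ queries. This holds even for linear polynomials.*

*Proof.* Let $M=\min(L,\lfloor K/12\rfloor)$ and $P=x-a$, where $a$ is uniform in $\{1,\dots,M\}$. Let $f_0(x)$ be the least power of two that is at least $\frac32\max(|x|,2M)$. Then $f_0(x)\ge|x-a|$.

Suppose that $|x-a|\ge\frac12$. If $|x|\le2M$ then $f_0(x)<6M\le K|x-a|$, and otherwise $f_0(x)<3|x|\le6|x-a|$. So the black box may answer $f_0(x)$ whenever $|x-a|\ge\frac12$.

Fix the random bits of an algorithm that makes $T$ queries, and follow its run on the answers $f_0$. Each query is at distance less than $\frac12$ from at most one value of $a$. For all other values of $a$ the algorithm has this same run and the same output. Its success probability is therefore at most $(T+1)/M$. □

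## REFERENCES

[AK08] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. System Sci.*, 74:97–114, 2008.

[BE06] P. Borwein and T. Erdélyi. Nikolskii-type inequalities for shift invariant function spaces. *Proc. Amer. Math. Soc.*, 134:3243–3246, 2006.

[BEHW89] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 36:929–965, 1989.

[BOT88] M. Ben-Or and P. Tiwari. A deterministic algorithm for sparse multivariate polynomial interpolation. In *Proc. STOC*, pages 301–309, 1988.

[BP17] R. Beinert and G. Plonka. Sparse phase retrieval of one-dimensional signals by Prony's method. *Front. Appl. Math. Stat.*, 3:5, 2017.

[Dud78] R. M. Dudley. Central limit theorems for empirical measures. *Ann. Probab.*, 6:899–929, 1978.

[GGPR22] P. Giorgi, B. Grenet, A. Perret du Cray, and D. S. Roche. Sparse polynomial interpolation and division in soft-linear time. In *Proc. ISSAC*, pages 459–468, 2022.

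[GGPR24] P. Giorgi, B. Grenet, A. Perret du Cray, and D. S. Roche. Fast interpolation and multiplication of unbalanced polynomials. In *Proc. ISSAC*, pages 437–446, 2024.

[GLL09] M. Giesbrecht, G. Labahn, and W. Lee. Symbolic-numeric sparse interpolation of multivariate polynomials. *J. Symbolic Comput.*, 44:943–959, 2009.

[GR11] M. Giesbrecht and D. S. Roche. Diversification improves interpolation. In *Proc. ISSAC*, 2011. arXiv:1101.3682.

[Hay64] W. K. Hayman. *Meromorphic Functions*. Clarendon Press, 1964.

[HIKP12] H. Hassanieh, P. Indyk, D. Katabi, and E. Price. Nearly optimal sparse Fourier transform. In *Proc. STOC*, pages 563–578, 2012.

[Man95] Y. Mansour. Randomized interpolation and approximation of sparse polynomials. *SIAM J. Comput.*, 24(2):357–368, 1995.

[Naz94] F. L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *St. Petersburg Math. J.*, 5:663–717, 1994.

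[PS72] G. Pólya and G. Szegő. *Problems and Theorems in Analysis I*. Springer, 1972.

[PS26] M. R. Przybyłek and P. Siedlecki. Information-based complexity vs computational complexity in phaseless polynomial interpolation. arXiv:2603.21008, 2026.

[Zip79] R. E. Zippel. Probabilistic algorithms for sparse polynomials. In *Proc. EUROSAM*, pages 216–226, 1979.
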